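# A Short Proof of Exact Coverage and Strong Consistency for Resampled Confidence Regions in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csáji and Tamás introduced three resampling algorithms that build confidence regions for the regression function of binary classification. Their main result states that these regions have exact coverage and are strongly consistent. We give a short proof whose only tools, beyond basic measure theory, are McDiarmid's inequality and Lebesgue's differentiation theorem. It needs neither a consistency theorem for nearest neighbor estimates nor the cone-covering lemma behind such theorems. We also show by an example how the support hypothesis of the nearest neighbor algorithm has to be read.

## I. Introduction

In binary classification the *regression function* describes the conditional law of the label, so a *confidence region* for it tells us which models are compatible with the data. Csáji and Tamás [1] test a candidate model by drawing new labels from it and *ranking* the observed sample among the simulated ones. They show that every ranking gives *exact* coverage, and that three kernel-based rankings are *strongly consistent*. Theorems 1–4 below are these four statements, numbered as in [1].

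The later papers [2], [3] take the coverage argument from [1] and study other statistics. In [2] the consistency of the underlying estimator is assumed, while the nearest neighbor result of [3] requires more than $\sqrt n$ neighbors.

The deepest ingredient of [1] is the strong consistency of the $k$-nearest neighbor (kNN) estimate, quoted from [4, Theorem 23.7]. It goes back to Devroye and Györfi [5] and Zhao [6], and the simplest proof we know is that of [7, Theorem 11.1]. There the neighbors of a point are compared with a ball of *probability* $k/n$. A covering of $\mathbb R^d$ by cones then bounds the mass of the centers whose balls contain a given observation. This lemma, or a metric analogue, is still used in recent work [8], [9].

We keep the ball comparison and the use of McDiarmid's inequality from [7], but prescribe the *volume* of the ball, in the spirit of Moore and Yackel's treatment of density estimates [10]. The covering lemma is then replaced by the symmetry of the distance, and the bias is an ordinary Lebesgue average. Convergence is obtained directly in the norm that the algorithm uses.

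The remaining steps adapt known arguments. The counting proof of coverage is the classical one for permutation tests [11], [12]. Concentration of empirical embeddings is used as in [13], and the orthogonality argument for the third algorithm is the one behind kernel conditional moment tests [14].

One hypothesis needs care. For the kNN algorithm, [1] assumes that the input density has the whole input space as its support. We take this to mean that the density is positive almost everywhere, which is what the proof in [1] requires. Section V shows that the statement is false if only topological support is meant.

## II. Preliminaries

### A. Binary Classification

The sample $\mathcal D_0\doteq((x_j,y_j))_{j=1}^n$ consists of independent copies of a pair $(X,Y)$ in $\mathbb S\doteq\mathbb X\times\{+1,-1\}$, where $\mathbb X$ is a measurable space. Let $P_{\mathbb X}$ be the law of $X$, and let $f_*(x)\doteq\mathbb E[Y\mid X=x]$.

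We are given measurable candidates $f_\theta:\mathbb X\to[-1,1]$, indexed by an arbitrary set $\Theta$, with $f_*=f_{\theta^*}$. As in [1], the parametrization is injective in $L^2(P_{\mathbb X})$. Thus, for $\theta\ne\theta^*$,

$$\Delta\doteq f_*-f_\theta\quad\text{satisfies}\quad \mathbb E[\Delta(X)^2]>0. \tag{1}$$

### B. Concentration and Differentiation

*Lebesgue's differentiation theorem* [15, Theorem 3.18] states that if $g\in L^1(\mathbb R^d)$, then for almost every $x$ the average of $g$ over a ball centered at $x$ tends to $g(x)$ as the radius tends to zero.

*McDiarmid's inequality* [16] concerns a measurable real function $T_n$ of $n$ independent random elements. If changing any one argument changes $T_n$ by at most $C/n$, then

$$\mathbb P(T_n-\mathbb E T_n\ge\varepsilon)\le e^{-2n\varepsilon^2/C^2}\qquad(\varepsilon>0). \tag{2}$$

**Lemma 1.** *If the variables $T_n\ge0$ have this bounded difference property with a common $C$, and $\mathbb ET_n\to0$, then $T_n\to0$ almost surely.*

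*Proof.* The bounds in (2) are summable in $n$, so the Borel–Cantelli lemma applies. ∎

### C. Kernel Mean Embedding

If $\xi_1,\dots,\xi_n$ are independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le C$, then

$$T_n\doteq\Big\|\frac1n\sum_{j=1}^n\xi_j-\mathbb E\xi\Big\|\to0\quad\text{a.s.} \tag{3}$$

Indeed, one argument changes $T_n$ by at most $2C/n$, and $\mathbb ET_n^2\le C^2/n$, so Lemma 1 applies.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) with a bounded measurable kernel $k$. Then $h(s)=\langle h,k(\cdot,s)\rangle$ for $h\in\mathcal H$, and $\|k(\cdot,s)\|^2=k(s,s)$ is bounded. The kernel is *characteristic* if $\mathbb E[k(\cdot,S)]$ determines the law of $S$. On a compact metric space, it is *universal* if $\mathcal H$ is a dense subspace of the continuous functions in the supremum norm.

## III. Resampling Framework

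### A. Resampling Labels

Fix $\theta$ and an integer $m\ge1$. Given $\mathcal D_0$, draw independent labels $y_{i,j}\in\{+1,-1\}$ with means $f_\theta(x_j)$, for $1\le i\le m-1$ and $1\le j\le n$. Put $y_{0,j}\doteq y_j$ and

$$\mathcal D_i(\theta)\doteq((x_j,y_{i,j}))_{j=1}^n .$$

Each $\mathcal D_i(\theta)$ is an i.i.d. sample with input law $P_{\mathbb X}$. Its regression function is $f_*$ if $i=0$, and $f_\theta$ otherwise.

To break ties, take an independent uniform permutation $\pi$ of $\{0,\dots,m-1\}$ and form the *tagged* samples $A_i(\theta)\doteq(\mathcal D_i(\theta),\pi(i))$. As $n$ grows, the auxiliary random variables may be kept or drawn afresh. Our arguments cover both conventions.

### B. Ranking Functions

A *ranking function* is a measurable map $\psi$ from $m$-tuples of tagged samples to $\{1,\dots,m\}$ with two properties.

- **(P1)** It is symmetric in its last $m-1$ arguments.
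- **(P2)** If $a_0,\dots,a_{m-1}$ have distinct tags, then the $m$ numbers $\psi(a_i,\{a_l\}_{l\ne i})$ are distinct.

Every ranking function in the sense of [1] has these properties.

### C. Confidence Regions

For integers $1\le p\le q\le m$, let

$$\Theta_n^\psi\doteq\{\theta\in\Theta:\ p\le\psi(A_0(\theta),\{A_l(\theta)\}_{l\ne0})\le q\}.$$

**Theorem 1.** *For every ranking function and every $n$,*
$$\mathbb P(\theta^*\in\Theta_n^\psi)=\frac{q-p+1}{m}.$$

*Proof.* At $\theta=\theta^*$ the $m$ samples are i.i.d. given the inputs, so the $A_i$ are exchangeable. Hence the ranks $R_i\doteq\psi(A_i,\{A_l\}_{l\ne i})$ have a common law. By (P2) they form a permutation of $1,\dots,m$. Therefore

$$m\,\mathbb P(p\le R_0\le q)=\mathbb E\sum_{i=0}^{m-1}\mathbb I(p\le R_i\le q)=q-p+1.\qquad∎$$

The regions are *strongly consistent* if each fixed $\theta\ne\theta^*$ almost surely belongs to only finitely many of them.

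## IV. Kernel-Based Constructions

Each algorithm maps $\mathcal D_i(\theta)$ to a vector $V_i$ in a Hilbert space, by the same rule for every $i$. We suppress $n$ and $\theta$ in the notation. The scores are

$$Z_i\doteq\sum_{l=0}^{m-1}\|V_i-V_l\|^2\quad\text{(Algorithms I, II)},\qquad Z_i\doteq\|V_i\|^2\quad\text{(Algorithm III)}.$$

Let $\mathcal R_n(\theta)$ be the position of $(Z_0,\pi(0))$ when the pairs $(Z_i,\pi(i))$ are listed in increasing lexicographic order. The confidence region is

$$\Theta_n\doteq\{\theta\in\Theta:\mathcal R_n(\theta)\le q\},$$

where $m\ge3$, as in [1]. The largest score thus receives rank $m$. This is the convention of the proofs in [1] and of [2], [3], although the displayed rank formula of [1] has the inequality reversed.

Position in this order satisfies (P1) and (P2). Hence *Theorem 1 gives coverage $q/m$ for all three algorithms*.

Consistency requires $q<m$, since $q=m$ gives $\Theta_n=\Theta$. To prove it, we fix $\theta\ne\theta^*$ and show that, almost surely,

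$$V_0\to a,\qquad V_i\to b\quad(i\ge1),\qquad a\ne b, \tag{4}$$

with $b=0$ for Algorithm III. For Algorithms I and II, (4) gives $Z_0-Z_i\to(m-2)\|a-b\|^2>0$ for all $i\ge1$. For Algorithm III, it gives $Z_0-Z_i\to\|a\|^2>0$. In either case $\mathcal R_n(\theta)=m>q$ for all large $n$. So only (4) remains to be checked.

### A. Algorithm I (Neighborhood Based)

Let $\mathbb X\subset\mathbb R^d$ be compact, and let $P_{\mathbb X}$ have a density $\varphi$, extended by zero outside $\mathbb X$. Let $N_n(x)$ be the set of indices of the $k_n$ inputs closest to $x$, with ties broken by index. The algorithm uses the kNN estimates

$$V_i(x)\doteq\frac1{k_n}\sum_{j\in N_n(x)}y_{i,j}$$

as elements of $L^2(\mathbb X,dx)$.

**Lemma 2.** *Suppose that $k_n\to\infty$ and $k_n/n\to0$. Let $f_n$ be the kNN estimate from an i.i.d. sample $((x_j,y_j))_{j=1}^n$ in $\mathbb S$ with input density $\varphi$ and regression function $f$. Then*
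$$\int_{\{\varphi>0\}}(f_n-f)^2\,dx\to0\quad\text{a.s.}$$

*Proof.* Fix $\delta>0$ and let $G\doteq\{\varphi>\delta\}$. For $x\in G$, let $B_n(x)\subset\mathbb R^d$ be the closed ball with center $x$ and volume $k_n/(n\varphi(x))$. Put

$$S_n(x)\doteq\frac1{k_n}\sum_{j=1}^n y_j\,\mathbb I(x_j\in B_n(x)),\qquad M_n(x)\doteq\frac1{k_n}\sum_{j=1}^n\mathbb I(x_j\in B_n(x)).$$

One of the sets $N_n(x)$ and $\{j:x_j\in B_n(x)\}$ contains the other, so they differ in exactly $k_n|M_n(x)-1|$ indices. Thus $|f_n-S_n|\le|M_n-1|$, and

$$\int_G|f_n-f|\,dx\ \le\ T_n\doteq\int_G\min\{2,\ |S_n-f|+|M_n-1|\}\,dx.$$

We check the two hypotheses of Lemma 1.

*The mean.* The balls shrink because $k_n/n\to0$. By Lebesgue's theorem, for almost every $x\in G$,

$$\mathbb ES_n(x)=\frac1{\varphi(x)}\cdot\frac1{\operatorname{vol}B_n(x)}\int_{B_n(x)}f\varphi\ \to\ f(x),$$

and likewise $\mathbb EM_n(x)\to1$. The variances of $S_n(x)$ and $M_n(x)$ are at most $nP_{\mathbb X}(B_n(x))/k_n^2=\mathbb EM_n(x)/k_n\to0$. Bounded convergence now gives $\mathbb ET_n\to0$.

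*The differences.* An observation located at $u$ contributes to $S_n(x)$ and $M_n(x)$ only if $u\in B_n(x)$. All such $x\in G$ lie in the ball of volume $k_n/(n\delta)$ *centered at $u$*, and each of the two contributions has size $1/k_n$. Removing one observation and inserting another therefore changes $T_n$ by at most $4/(n\delta)$.

Hence $T_n\to0$ almost surely. Since $|f_n-f|\le2$,

$$\limsup_{n\to\infty}\int_{\{\varphi>0\}}(f_n-f)^2\,dx\le4\operatorname{vol}\{0<\varphi\le\delta\}\quad\text{a.s.}$$

The right side tends to zero along $\delta=1,\frac12,\frac13,\dots$, because $\mathbb X$ has finite volume. ∎

**Theorem 2.** *Algorithm I has coverage $q/m$ for every $n$. If $\varphi>0$ almost everywhere on $\mathbb X$, $q<m$, $k_n\to\infty$ and $k_n/n\to0$, then it is strongly consistent.*

*Proof.* Lemma 2, applied to each sample, gives the limits in (4) with $a=f_*$ and $b=f_\theta$. They differ in $L^2(\mathbb X,dx)$ by (1). ∎

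### B. Algorithm II (Embedding Based)

Let $\mathcal H$ be a separable RKHS on $\mathbb S$ with a bounded, measurable, characteristic kernel. The algorithm uses

$$V_i\doteq\frac1n\sum_{j=1}^n k(\cdot,(x_j,y_{i,j})).$$

**Theorem 3.** *Algorithm II has coverage $q/m$ for every $n$, and it is strongly consistent if $q<m$.*

*Proof.* By (3), the limits in (4) exist. They are the mean embeddings of the laws of $(x_1,y_{0,1})$ and $(x_1,y_{1,1})$. These laws differ, since their integrals of $y\Delta(x)$ differ by $\mathbb E[\Delta(X)^2]>0$. As the kernel is characteristic, $a\ne b$. ∎

### C. Algorithm III (Discrepancy Based)

Let $\mathbb X$ be a compact metric space with its Borel sets, and let $\mathcal H$ be a separable RKHS on $\mathbb X$ with a bounded universal kernel. The algorithm uses

$$V_i\doteq\frac1n\sum_{j=1}^n\big(y_{i,j}-f_\theta(x_j)\big)\,k(\cdot,x_j).$$

**Theorem 4.** *Algorithm III has coverage $q/m$ for every $n$, and it is strongly consistent if $q<m$.*

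*Proof.* By (3) and conditioning on the input, the limits in (4) are $a=\mathbb E[\Delta(X)k(\cdot,X)]$ and $b=0$. For $h\in\mathcal H$ we have $\langle a,h\rangle=\mathbb E[\Delta(X)h(X)]$. The space $\mathcal H$ is uniformly dense in the continuous functions, hence dense in $L^2(P_{\mathbb X})$. By (1), $\Delta$ cannot be orthogonal to all of it, so $a\ne0$. ∎

The last two proofs do not use the translation invariance of the kernels or the continuity of the candidates, both of which are assumed in [1].

## V. The Support Condition

This section is not needed for the proofs above. It explains the hypothesis of Theorem 2.

The argument of [1] passes from convergence in $L^2(P_{\mathbb X})$ to convergence in $L^2(\mathbb X,dx)$. For uniformly bounded functions, this step is valid exactly when $\varphi>0$ almost everywhere on $\mathbb X$. The next example shows that full *topological* support does not suffice for the conclusion either. Slowly growing $k_n$ is known to cause similar failures for pointwise convergence [17] and for random tie-breaking [8].

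**Proposition 1.** *There are an absolutely continuous $P_{\mathbb X}$ with topological support $\mathbb X=[0,1]$, and a sequence $k_n\to\infty$ with $k_n/n\to0$, for which Algorithm I almost surely accepts a false parameter infinitely often.*

*Proof.* Take $m=3$, $q=2$, $f_*\equiv1$ and $f_\theta\equiv0$. The alternative labels are then independent fair signs, independent of the inputs. Let $K\subset[0,1]$ be a closed, nowhere dense set of measure greater than $1/2$ that contains $0$ and $1$. Let $U_1,U_2,\dots$ be its gaps. All inputs will lie in the gaps.

Call $j\le n$ *$\ell$-extreme* if $x_j$ is among the $\ell$ leftmost or the $\ell$ rightmost of those inputs $x_1,\dots,x_n$ that lie in its gap. The $\ell$ nearest neighbors of any point of $K$ are $\ell$-extreme. Let $E_{n,\ell}$ be the event that $(y_{1,j},y_{2,j})=(+1,-1)$ for every $\ell$-extreme $j$. If it occurs and $k_n=\ell$, then $V_0=V_1=1$ and $V_2=-1$ on $K$. Hence

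$$Z_2-Z_0=\|V_2-V_1\|^2-\|V_0-V_1\|^2\ge4\operatorname{vol}K-4(1-\operatorname{vol}K)>0,$$

and $\theta$ is accepted.

Suppose first that the input law is a mixture of the uniform laws on $U_1,\dots,U_\ell$. At most $2\ell^2$ indices are then $\ell$-extreme, and almost surely each index eventually stops being so. Given the inputs, we can therefore select infinitely many $n$ with pairwise disjoint sets of extreme indices. The corresponding events $E_{n,\ell}$ are conditionally independent, each with probability at least $4^{-2\ell^2}$. So $E_{n,\ell}$ almost surely occurs for infinitely many $n$.

Now set $w_1=1$ and $n_0=0$, and proceed recursively. Let $P_\ell$ be the mixture with weights proportional to $w_1,\dots,w_\ell$. Choose $n_\ell\ge n_{\ell-1}+(\ell+1)^2$ so large that

$$F_\ell\doteq\bigcup_{n_{\ell-1}<n\le n_\ell}E_{n,\ell}$$

has probability at least $1-2^{-\ell}$ under the input law $P_\ell$. Then put $w_{\ell+1}\doteq2^{-\ell}/n_\ell$.

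Let $P_{\mathbb X}$ be the mixture over all gaps with weights proportional to $w_1,w_2,\dots$, and let $k_n\doteq\ell$ for $n_{\ell-1}<n\le n_\ell$. The gaps have dense union, so $P_{\mathbb X}$ has full topological support. Also $k_n\to\infty$ and $k_n\le\sqrt n$.

The first $n_\ell$ inputs all lie in $U_1\cup\dots\cup U_\ell$, except with probability at most $n_\ell\sum_{i>\ell}w_i\le2^{1-\ell}$. Conditionally on this event they are i.i.d. with law $P_\ell$. Thus $\mathbb P(F_\ell^c)\le3\cdot2^{-\ell}$, and almost surely all but finitely many $F_\ell$ occur. ∎

A mild growth condition on $k_n$ removes the support hypothesis altogether.

**Proposition 2.** *If $q<m$, $k_n/\log n\to\infty$ and $k_n/n\to0$, then Algorithm I is strongly consistent for every density on the compact set $\mathbb X$.*

*Proof.* Fix $\theta\ne\theta^*$, a point $x$, and distinct $i,l\ge1$. Given the inputs, $V_i(x)-V_l(x)$ is an average of $k_n$ independent centered variables in $[-2,2]$. By (2),

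$$\mathbb P(|V_i(x)-V_l(x)|\ge\varepsilon)\le2e^{-k_n\varepsilon^2/8},$$

which is summable. The Borel–Cantelli lemma, Fubini's theorem and bounded convergence give $\|V_i-V_l\|\to0$ almost surely. By Lemma 2 and (1), almost surely $\liminf_n\|V_0-V_l\|^2\ge\int_{\{\varphi>0\}}\Delta^2\,dx>0$. Therefore

$$Z_0-Z_i=\sum_{l\notin\{0,i\}}\big(\|V_0-V_l\|^2-\|V_i-V_l\|^2\big)$$

is eventually positive for every $i\ge1$, and $\theta$ is excluded. ∎

## VI. Conclusions

Exact coverage follows by counting ranks, and the strong consistency of all three algorithms follows from one concentration inequality. For the kNN construction, balls of prescribed volume confine the influence of each observation to a single small ball, which makes the cone-covering argument unnecessary. The positivity of the input density can be dropped when $k_n/\log n\to\infty$, but not in general.

## References

[1] B. Cs. Csáji and A. Tamás, "Semi-parametric uncertainty bounds for binary classification," arXiv:1903.09790, 2019.

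[2] A. Tamás and B. Cs. Csáji, "Exact distribution-free hypothesis tests for the regression function of binary classification via conditional kernel mean embeddings," arXiv:2103.05126, 2021.

[3] A. Tamás and B. Cs. Csáji, "Resampled confidence regions with exponential shrinkage for the regression function of binary classification," arXiv:2308.01835, 2023.

[4] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[5] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[6] L. C. Zhao, "Exponential bounds of mean error for the nearest neighbor estimates of regression functions," *J. Multivariate Anal.*, vol. 21, 1987.

[7] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] S. Kumari and V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II," arXiv:2305.17282, 2023.

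[9] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss, "On $k$-nearest-neighbor regression in metric spaces," arXiv:2610.41896, 2026.

[10] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Ann. Statist.*, vol. 5, 1977.

[11] W. Hoeffding, "The large-sample power of tests based on permutations of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[12] J. Hemerik and J. Goeman, "Exact testing with random permutations," *TEST*, vol. 27, 2018.

[13] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.

[14] K. Muandet, W. Jitkrittum, and J. Kübler, "Kernel conditional moment test via maximum moment restriction," arXiv:2002.09225, 2020.

[15] G. B. Folland, *Real Analysis*, 2nd ed. Wiley, 1999.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

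[17] L. Devroye, "Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.
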